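\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{The Selectable Lasso Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sepehri and Harris \cite{sh} described and counted the signed models that the lasso can return for some response vector. We count the models that it returns when they are true. With $p\ge k^2$ variables, the number of observations that the best possible design needs in order to select a typical signed model of size $k$, with estimation error of the usual order, is $k\min(k,\log p)$ up to constants. The lower bound holds for every design and every noise vector, including zero, and assumes no margin in the irrepresentable condition. Gaussian designs are therefore optimal in order until $\log p$ reaches $k$. Beyond that point the number of variables no longer matters, and selection is governed by the birthday problem. The proof packs the lasso regions using a stable noise built from the columns of the design.
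\end{abstract}

\tableofcontents

\section{Introduction}
The lasso \cite{tib} is often used to decide which variables matter, and one would like to know how many observations this takes. For $k$ true variables among $p$ independent Gaussian ones, the answer is about $2k\log p$ \cite{wain}. Sepehri and Harris \cite{sh} looked for an obstruction in the geometry of the lasso itself. They identified the models it can return, the \textit{accessible} ones, with the faces of a polytope, and counted faces to rule out selection when $k$ exceeds half the number of observations. They noted that this is suboptimal, since accessibility asks only that some response should produce the model.

In this paper we count the models that are produced by their own response. This determines the order of the sample size under the best possible design.

More formally, let $X_0\in\R^{n\times p}$ have columns of norm at most one. As in \cite{sh}, let $X=(X_0,-X_0)$, with columns $x_1,\dots,x_{2p}$, and write the lasso as
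\begin{equation}\label{eq:lasso}
\min_{\theta\ge0}\ \tfrac12\|y-X\theta\|_2^2+\lambda\sum_{j=1}^{2p}\theta_j .
\end{equation}
A \textit{signed model} is a set $S\subset[2p]=\{1,\dots,2p\}$ that contains no pair $\{j,p+j\}$. Let $A_\emptyset=\{w:X^Tw\le1\}$ be the null model polytope for $\lambda=1$, and let
\[
F_S^\circ=\{w\in\R^n:\ x_j^Tw=1\text{ for }j\in S,\quad x_j^Tw<1\text{ for }j\notin S\}.
\]
We say that the lasso \textit{selects} $S$ if $X_S$ has full column rank and
\[
y=\lambda w+X_S\hat\theta\qquad\text{for some }w\in F_S^\circ,\ \hat\theta>0 .
\]
This says that the solution is unique, has support $S$, and has no ties in its KKT conditions. Under the uniqueness assumption of \cite{sh}, ties occur only for a null set of $y$.

Suppose that $S$ is true, so that $y=X_S\theta+z$ with $\theta>0$, and put $\zeta=z/\lambda$. If the lasso selects $S$, then $w=\zeta+X_S\alpha$ with $\alpha=(\theta-\hat\theta)/\lambda$. For fixed $\zeta\in\R^n$, we therefore call a signed model of size $k$ \textit{$V$-selectable} if $X_S$ has full column rank and
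\begin{equation}\label{eq:sel}
\zeta+X_S\alpha\in F_S^\circ\qquad\text{for some $\alpha$ with }\|\alpha\|_1\le Vk .
\end{equation}
The bound on $\alpha$ says that $\|\hat\theta-\theta\|_1\le Vk\lambda$, which is the usual order of the lasso's error \cite{brt}. With $\zeta=0$ and $V=\infty$, \eqref{eq:sel} is the strict \textit{irrepresentable condition} \cite{fuchs,zy}. In that case $\alpha=(X_S^TX_S)^{-1}1$, so the bound is automatic if the eigenvalues of $X_S^TX_S$ are at least $1/V$.

\begin{theorem}[Optimal Sample Size]\label{thm:main}
For every $V\ge2$ and $\delta\in(0,1)$ there are $c,C>0$ such that the following holds for all $k\ge2$ and $p\ge k^2$.
\begin{enumerate}
\item[(a)] If $n\le c\,k\min(k,\log p)$, then for every design and every $\zeta$, at most a fraction $\delta$ of the signed models of size $k$ are $V$-selectable.
\item[(b)] If $n\ge C\,k\min(k,\log p)$, then there is a design for which at least a fraction $1-\delta$ of them are $2$-selectable for all sufficiently small $\zeta$.
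\end{enumerate}
\end{theorem}

The substance of the theorem is part (a). Fano's inequality for the noisy regression model does not give it, since there may be no noise. If \eqref{eq:sel} held with a fixed margin $\eta$ in the strict inequalities, the points $w$ of different models would be $\eta$-separated in $A_\emptyset$, and there would be at most $(1+2/\eta)^n$ of them. Without a margin, the number of selectable models is not bounded in terms of $n$ at all, as part (b) shows.

\section{Geometry of selectable models}
The lasso residual is the projection of $y$ onto $\lambda A_\emptyset$ \cite{tt}. We will use this in the following form, which is the reason that the regions $A_S$ of \cite{sh} are disjoint.

\begin{lemma}[Decoding]\label{lem:decode}
Let $y=\lambda w+X_S\gamma$ with $w\in F_S^\circ$, and let $R\subset S$ be such that $\gamma_j\ge0$ for $j\in S\setminus R$. Then $S$ is determined by $\lambda$, $y$ and $R$.
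\end{lemma}
\begin{proof}
For all large $\tau$, the vector $y+\tau\sum_{j\in R}x_j-\lambda w$ lies in the normal cone of $\lambda A_\emptyset$ at $\lambda w$. So the projection of $y+\tau\sum_{j\in R}x_j$ onto $\lambda A_\emptyset$ is $\lambda w$, and $S=\{j:x_j^Tw=1\}$.
\end{proof}

We next record that the lasso almost always shrinks every coefficient of a correctly selected model.

\begin{lemma}[Shrinkage]\label{lem:pos}
At most a fraction $k/(2(p-k+1))$ of the signed models of size $k$ are $\infty$-selectable with some $\alpha_j\le0$.
\end{lemma}
\begin{proof}
It suffices to show that a model $R$ of size $k-1$ has at most one selectable extension $R\cup\{j\}$ with $\alpha_j\le0$. Let $w_R$ be the projection of $\zeta$ onto $\{X_R^Tw=1\}$, and let $\tilde x_j$ be the part of $x_j$ orthogonal to $X_R$. The point in \eqref{eq:sel} for $R\cup\{j\}$ is $w_R+d_j$, where $d_j=\alpha_j\tilde x_j$, and $x_j^Tw_R=1-\alpha_j\|\tilde x_j\|^2$. For two selectable extensions $i\ne j$ we get
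\[
\tilde x_j^Td_i<\alpha_j\|\tilde x_j\|^2,\qquad \tilde x_i^Td_j<\alpha_i\|\tilde x_i\|^2 .
\]
Suppose that $\alpha_i,\alpha_j\le0$. If either is zero, one of these inequalities fails. Otherwise they give $2d_i^Td_j>\|d_i\|^2+\|d_j\|^2$, which is impossible.
\end{proof}

The main geometric consequence of selectability is that the faces of submodels cannot be thin. Split a model into two parts $S$ and $T$. Changing the signs on $T$ moves the point \eqref{eq:sel} within the face of $S$, and these moves sweep out a large volume.

To make this precise, let $a+b=k$. Call a pair of tuples $S\in[2p]^a$, $T\in[p]^b$ \textit{$B$-thick} if there is a convex set $P_{S,T}\subset\R^b$ of volume at least $B^{-k}$ such that every $\beta\in P_{S,T}$ satisfies
\begin{equation}\label{eq:thick}
\zeta+X_S\alpha+X_T\beta\in F_S^\circ\qquad\text{for some $\alpha$ with }\|\alpha\|_1+\|\beta\|_1\le Bk .
\end{equation}
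We write $D(\cdot\,\|\,\cdot)$ for relative entropy.

\begin{lemma}[Thick Faces]\label{lem:thick}
Suppose that $p\ge k^2$, that $k$ is large in terms of $\delta$, and that more than a fraction $\delta$ of the signed models of size $k$ are $V$-selectable. Then for some $B=B(V,\delta)$ and some $b\in[k/B,k/2]$, at least a fraction $\delta/4$ of the pairs $(S,T)$ are $B$-thick.
\end{lemma}
\begin{proof}
There is an absolute $\eta>0$ such that any law of a sign vector $s$ with relative entropy at most $\eta$ from the uniform law satisfies
\begin{equation}\label{eq:var}
\Var(v^Ts)\ge0.9\|v\|^2\qquad\text{for all }v.
\end{equation}
Indeed, the variance is half the mean of $(v^T(s-s'))^2$, where $s'$ is an independent copy. By the fourth moment bound, truncating this variable at a large multiple of $\|v\|^2$ changes its mean under the uniform law very little. Pinsker's inequality applies to the truncated variable.

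Since $p\ge k^2$, the tuples in $[2p]^k$ that list a $V$-selectable model have density at least $\delta/2$. Choose one uniformly, and write it as an unsigned tuple $U$ with signs $s_1,\dots,s_k$. Let $D_i$ be the expected relative entropy of $(s_1,\dots,s_i)$ given $U$ from the uniform law. Then $D_i$ is nondecreasing and $D_k\le\log(2/\delta)$. The intervals $(k-b,k-b/2]$ are disjoint as $b$ runs over the powers of two that are at most $k/2$. So there is such a $b$, with $k/b$ bounded in terms of $\delta$, for which
\[
D_{k-b/2}-D_{k-b}\le\eta/80 .
\]

Let $S$ be the first $k-b$ entries, with their signs, and let $T$ be the last $b$ entries, without them. Given $(S,T)$, the remaining signs $s$ are uniform on a set $K\subset\{\pm1\}^b$. By symmetry and Markov's inequality, with probability at least $3/4$ the marginal of $s$ on $J$ has relative entropy at most $\eta$ for at least $19/20$ of the sets $J\subset[b]$ of size $b/2$. Also $|K|\ge2^b\delta/8$ with probability at least $3/4$. The pairs with both properties have density at least $\delta/4$ among all pairs. We show that they are thick.

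Let $v$ be a unit vector, and let $g\in[1/5,1/4]$ be the probability that a random $J$ contains two given indices. By \eqref{eq:var},
\[
0.4\le\E_J\Var(v_J^Ts_J)\le g\Var(v^Ts)+\tfrac12-g ,
\]
so $\Var(v^Ts)\ge1/2$. Thus the convex hull $Q$ of $K$ has width at least one in every direction, and the norm $\|\cdot\|_*$ with unit ball $Q-Q$ is $1$-Lipschitz.

Talagrand's inequality \cite{tal} says that a convex $1$-Lipschitz function of a uniform sign vector $\epsilon$ is more than $u$ from its median with probability at most $4e^{-u^2/16}$. For $s^0\in K$ we have $\|\epsilon-s^0\|_*\le1$ with probability at least $\delta/8$. Hence $\E\|\epsilon\|_*\le\E\|\epsilon-s^0\|_*\le C_\delta$. By Jensen's inequality the same bound holds for a uniform point of $[-1,1]^b$, so $2C_\delta(Q-Q)$ contains half of this cube. The Rogers--Shephard inequality $\vol(Q-Q)\le4^b\vol(Q)$ \cite{rs} now gives $\vol(Q)\ge c_\delta^{\,b}$ for some $c_\delta>0$.

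For $s\in\R^b$, let $w(s)=\zeta+X_S\alpha(s)+X_T\beta(s)$ be the point of this form with $X_S^Tw=1$ and $X_T^Tw=s$. It is affine in $s$, and for $s\in K$ it is the point in \eqref{eq:sel}. By convexity, every $s$ in the interior of $Q$ has $w(s)\in F_S^\circ$ and $\|\alpha(s)\|_1+\|\beta(s)\|_1\le Vk$. The linear part of $s\mapsto\beta(s)$ is the inverse Gram matrix of the columns of $X_T$ projected orthogonally to $X_S$. Its determinant is at least one by Hadamard's inequality. Take $P_{S,T}$ to be the image of the interior of $Q$.
\end{proof}

\section{Bounding the number of selectable models}
Having reduced selectability to thickness, we now show that thick pairs are rare.

\begin{theorem}[Upper Bound for Thick Pairs]\label{thm:thick}
For every $B$ there is $c>0$ such that the following holds for all large $k$. If $p\ge k^2$, $k\le n\le\min(k^2,\,ck\log p)$ and $k/B\le b\le k/2$, then at most a fraction $\exp(-ck^2/n)$ of the pairs $(S,T)$ are $B$-thick.
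\end{theorem}

We will build a random vector $y$ that determines much of $S$, by Lemma \ref{lem:decode}, and yet carries little information about it. It is the sum of a signal made of the columns in $S$ and a noise made of other columns. Thickness allows the noise to be close to a stable law. Adding the signal to a stable noise is no worse than increasing its intensity by a constant factor. This amounts to a dilation, which costs only $O(n)$ in entropy.

Fix a small $\varepsilon>0$, depending only on $B$. In this section $C_0$ denotes constants that depend only on $B$, while $C$ may depend on $\varepsilon$ as well. Put
\[
m=\lceil200n/b\rceil,\qquad N=mb\le201n .
\]
Then $m\le C_0k$ and $km\le BN$. Suppose that the fraction $\vartheta$ of thick pairs exceeds $\exp(-ck^2/n)$. For small $c$ this implies $\vartheta^m\ge e^{-\varepsilon k}$. We will deduce that $k\log p\le Cn$, which is a contradiction for small $c$.

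Let $\mu$ be the uniform law on $[2p]$, and let $d(S)$ be the fraction of $T$ for which $(S,T)$ is thick. We will use Marton's inequality \cite{marton}: a law $\nu$ on a product of $r$ spaces can be coupled with any product law $\nu'$ so that the expected number of differing coordinates is at most $(rD(\nu\|\nu')/2)^{1/2}$.

\begin{lemma}[A Spanning Sample]\label{lem:span}
There are $T_1,\dots,T_m\in[p]^b$ and a set $\cS\subset[2p]^a$ of density at least $e^{-2\varepsilon k}$ with the following properties. For $S\in\cS$, all the pairs $(S,T_i)$ are thick and $d(S)\ge e^{-2\varepsilon k/m}$. Moreover, if $M=(X_{T_1},\dots,X_{T_m})\in\R^{n\times N}$, then
\[
\cL=\{j:\ x_j=Mu\text{ for some }\|u\|_2\le1\}
\]
has $\mu(\cL)\ge0.9$.
\end{lemma}
\begin{proof}
Among any $N$ vectors in $\R^n$, choose $2n$ that maximize $\det\sum xx^T$ on the span of all $N$. If another of the vectors is added, it has the least leverage of the $2n+1$, and hence leverage below $1/2$. It is therefore a combination of the chosen vectors with coefficient norm at most one. A union bound over the chosen positions shows that, for independent uniform $T_i$,
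\[
\Pr(\mu(\cL)<0.9)\le\binom N{2n}\,0.9^{N-2n}\le e^{-n}.
\]
Let $S$ be uniform too. All $m$ pairs are thick with probability $\E\,d(S)^m\ge\vartheta^m$. All the required properties therefore hold with probability at least $e^{-\varepsilon k}-e^{-2\varepsilon k}-e^{-n}\ge e^{-2\varepsilon k}$. Fix the $T_i$ by averaging.
\end{proof}

For $j\in\cL$, let $u_j\in\R^N$ be the shortest solution of $Mu_j=x_j$. Write $-j$ for the index of $-x_j$, so that $u_{-j}=-u_j$. An \textit{atom} is a pair $(j,r)\in[2p]\times(0,\infty)$, and $r$ is its \textit{amplitude}. For a set $\Pi$ of atoms with indices in $\cL$, let $\Sigma\Pi=\sum_{(j,r)\in\Pi}ru_j$.

A \textit{weight} is a function $\omega:[2p]\to[0,\infty)$ that vanishes off $\cL$. We write $\bar\omega(j)=\omega(j)+\omega(-j)$. Put $A=300B$, and let $\Pi_\omega$ be a Poisson process of atoms with intensity
\begin{equation}\label{eq:stable}
k\,\omega(j)\,\mu(dj)\,r^{-9/8}\,dr,\qquad0<r\le2A .
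\end{equation}
Let $\Pi_\omega^+$ be its part with $r\ge1/m$. For a random vector $Z\in\R^N$, let $[Z]=\lfloor mZ\rfloor$, taken coordinatewise, and let $\cH(Z)=H([Z])$ be its Shannon entropy. Finally, set $\Phi(\omega)=\cH(\Sigma\Pi_\omega)$.

\begin{lemma}[Entropy of Stable Sums]\label{lem:ent}
For every weight $\omega$:
\begin{enumerate}
\item[(a)] If $\Pi$ is a Poisson process with intensity at most $\rho$ times \eqref{eq:stable}, where $\rho\ge1$, then $\cH(\Sigma\Pi)\le\Phi(\omega)+C_0n\log(2\rho)$.
\item[(b)] $\Phi(\bar\omega)\le\Phi(\omega)+C_0n$.
\item[(c)] If $\omega\le1$, then $\Phi(\omega)\le C_0mn$ and $\Phi(\omega)\le\cH(\Sigma\Pi_\omega^+)+C_0n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $[Z+Z']-[Z]-[Z']\in\{0,1\}^N$, up to an additive $O(N)$ we have $\cH(Z+Z')\le\cH(Z)+\cH(Z')$ always, and $\cH(Z)\le\cH(Z+Z')$ for independent summands. Also $\cH(sZ)\le\cH(Z)+N\log(s+2)$ for $s\ge1$.

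For (a), adding independent atoms reduces us to $\Pi=\Pi_{\rho\omega}$. This process has the law of the part of $\Pi_\omega$ with $r\le2A\rho^{-8}$, with its amplitudes multiplied by $\rho^8$.

For (b), $\Sigma\Pi_{\bar\omega}$ has the law of $Z-Z'$, where $Z$ and $Z'$ are independent copies of $\Sigma\Pi_\omega$. The entropic Ruzsa triangle inequality \cite{ruzsa,tao} gives $H(Y-Y')\le2H(Y+Y')-H(Y)$ for independent copies $Y,Y'$ in an abelian group. Apply it to $Y=[Z]$, and use (a) with $\rho=2$.

For (c), comparison with a product of two-sided geometric laws gives $\cH(Z)\le m\,\E\|Z-\E Z\|_1+O(N)$. The atoms with $r\le s$ have a sum of total variance at most $ks^{15/8}$, so this sum has $\cH\le m(Nks^{15/8})^{1/2}+O(N)$. Take $s=2A$ and $s=1/m$.
\end{proof}

We now realize such a noise inside the face of $S\in\cS$. Choose $T$ uniformly among the thick partners of $S$, and then $\beta$ uniformly in $P_{S,T}$. Write each of the $b$ terms of $X_T\beta$ as $rx_j$ with $r>0$, and list the atoms $(j,r)$ in random order as $\xi_1,\dots,\xi_b$. We call this a \textit{block} for $S$. With $\pi=\mu(dj)\,e^{-r}dr$,
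\begin{equation}\label{eq:blockKL}
D(\text{block}\,\|\,\pi^{\otimes b})\le\log\frac1{d(S)}+k\log B+Bk+b\log2\le C_0k .
\end{equation}
The atoms of a block are dependent, but \eqref{eq:blockKL} makes short stretches of them nearly independent once some of the others are fixed.

\begin{lemma}[Stable Noise from Blocks]\label{lem:block}
For each $S\in\cS$ there is a weight $\omega_S$ with the following properties.
\begin{enumerate}
\item[(a)] For all $u\ge1$,
\[
\sum_{i=1}^m\mu\{j\in\cL:\ \bar\omega_S(j)<\tfrac\varepsilon2e^{-iu}\}\le C_0(\varepsilon+1/u).
\]
\item[(b)] Let $\omega\le\omega_S$, and let $t_\ell\in[\ell,\ell+1]$ for $\ell=1,\dots,m$. Take $m$ independent blocks for $S$, and multiply the amplitudes in block $\ell$ by $t_\ell^{-2}$. These blocks can be coupled with $\Pi_\omega^+$ so that the expected number of atoms of $\Pi_\omega^+$ that occur in no block, averaged over uniform $t_1,\dots,t_m$, is at most $C_0\varepsilon k$.
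\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_i$ be the expected relative entropy from $\pi$ of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. By exchangeability $e_i$ is nondecreasing. By \eqref{eq:blockKL}, there is $C_1=C_1(B)$ with $e_i\le C_1$ for $i\le b/2$. Let $i=q+1$ maximize $e_i-8C_1i/b$ over $1\le i\le b/2$. Then $q\le b/8$, and $e_{q+i}-e_{q+1}\le8C_1i/b$ for $1\le i\le b/4$.

Call $\xi_1,\dots,\xi_q$ the \textit{pins}, and let $\nu=f\pi$ be the law of $\xi_{q+1}$ given the pins. For $\kappa\le b/4$, the conditional law of the next $\kappa$ atoms has expected relative entropy from $\nu^{\otimes\kappa}$ equal to
\[
\sum_{i=1}^{\kappa}(e_{q+i}-e_{q+1})\le C_0\kappa^2/k .
\]
By Marton's inequality, $\kappa$ independent draws from $\nu$ can be coupled with the block so that the expected number missing from it is at most
\begin{equation}\label{eq:miss}
C_0\kappa^{3/2}k^{-1/2}.
\end{equation}
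For $\kappa>b/4$ this bound is trivial. Taking the expectation over the pins, define
\[
\omega_S(j)=\frac\varepsilon2\,\E\int_0^\infty r^{1/8}\min(f(j,r),1)\,e^{-r}dr,\qquad j\in\cL .
\]

(a) Write $\xi_{q+1}=(j_*,r_*)$ and $\phi(j)=p\Pr(j_*=\pm j)$. For $j\in\cL$ with $\phi(j)>0$, Jensen's inequality gives
\[
\bar\omega_S(j)=\varepsilon\,\phi(j)\,\E\left[\frac{r_*^{1/8}}{\max(f(j_*,r_*),1)}\,\middle|\,j_*=\pm j\right]\ge\varepsilon\,\phi(j)\,e^{-\psi(j)},
\]
where $\psi(j)$ is the conditional mean of $\log^+(1/r_*)+\log^+f(j_*,r_*)$. We have $\E\log^+f(j_*,r_*)\le e_{q+1}+1$. Since $r^{-1/2}$ is $\pi$-integrable, the variational formula for relative entropy gives $\E\log^+(1/r_*)\le C_0$. Hence $\int_{\{\phi\ge1/2\}}\psi\,d\mu\le C_0$, and the indices with $\phi\ge1/2$ contribute at most $C_0/u$ to the sum.

The unsigned indices of a block have relative entropy at most $\log(1/d(S))$ from the uniform law. By superadditivity,
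\[
\int(\phi\log\phi-\phi+1)\,d\mu\le\frac{2\varepsilon k}{mb}.
\]
So $\mu\{\phi<1/2\}\le C_0\varepsilon/m$, which proves (a).

(b) For block $\ell$, take a Poisson number of draws from its law $\nu_\ell$, with mean $\eta_\ell=\varepsilon kt_\ell^{-3/4}$, and multiply their amplitudes by $t_\ell^{-2}$. By \eqref{eq:miss}, the expected number of draws missing from the blocks is at most
\[
C_0k^{-1/2}\sum_{\ell\le m}(\eta_\ell+\eta_\ell^{3/2})\le C_0\varepsilon k^{1/2}m^{1/4}+C_0\varepsilon k\sum_\ell\ell^{-9/8}\le C_0\varepsilon k .
\]
Given the pins and the $t_\ell$, the draws form a Poisson process with intensity at least $\Lambda=\sum_\ell\Lambda_\ell$. Here $\Lambda_\ell$ is $\eta_\ell$ times the image of $\min(f_\ell,1)\pi$ under $r\mapsto t_\ell^{-2}r$.

Now let the $t_\ell$ be independent and uniform, so that the $\Lambda_\ell$ are independent. For $2^i\le\ell<2^{i+1}$, each $\Lambda_\ell$ has density at most $4\varepsilon k2^{-3i/4}$ with respect to the image of $\pi$ under $r\mapsto4^{-i}r$. By Cauchy--Schwarz, in total variation norm,
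\[
\E\|\Lambda-\E\Lambda\|\le\sum_{i\ge0}4\varepsilon k\,2^{-3i/4}\,2^{i/2}\le C_0\varepsilon k .
\]
The measure $\E\Lambda$ is an integral over $t\in[1,m+1]$. The substitution $r=s/t^2$ turns $t^{-3/4}dt$ into $\frac12s^{1/8}r^{-9/8}dr$. So the same integral over all $t>0$ would equal $k\,\omega_S(j)\mu(dj)r^{-9/8}dr$ on $\cL$. The range $t<1$ has mass at most $4\varepsilon k$. In the range $t>m+1$, the condition $r\ge1/m$ forces $s\ge t$, and this part has mass at most $\varepsilon k\int_0^\infty e^{-t}dt$.

Thus the intensity of $\Pi_\omega^+$ exceeds $\Lambda$ by a measure of expected mass at most $C_0\varepsilon k$. Given the pins and the $t_\ell$, couple $\Pi_\omega^+$ with the draws through the common part of their intensities.
\end{proof}

The weight $\omega_S$ depends on $S$, so this noise could itself reveal $S$. The next lemma supplies a single weight that a typical $S$ can match in entropy. From now on $S$ is uniform on $\cS$.

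\begin{lemma}[A Common Weight]\label{lem:common}
There is a weight $W\le1$ with $W(-j)=W(j)$ and $\mu\{W=1\}\ge1/2$ such that
\[
\Phi(W)\le\E\,\Phi(\min(W,\bar\omega_S))+Cn .
\]
\end{lemma}
\begin{proof}
Take $u$ large and $\varepsilon$ small enough that the bound in Lemma \ref{lem:block}(a) is at most $0.1$, and let $\rho=2e^u/\varepsilon$. Let $S^1,S^2,\dots$ be independent copies of $S$, and for $i\ge0$ define on $\cL$
\[
W_i=\min(1,\ \rho\,\bar\omega_{S^1},\ \rho^2\bar\omega_{S^2},\ \dots,\ \rho^i\bar\omega_{S^i}).
\]
Since $0\le\Phi(W_i)\le C_0mn$, there is $i<m$ with $\E\Phi(W_i)\le\E\Phi(W_{i+1})+C_0n$. Now $W_{i+1}$ has the same law as
\[
\min(1,\ \rho\,\bar\omega_S,\ \rho^2\bar\omega_{S^1},\ \dots,\ \rho^{i+1}\bar\omega_{S^i}),
\]
which is at most $\rho\min(W_i,\bar\omega_S)$. By Lemma \ref{lem:ent}(a), the random variable $\Phi(W_i)-\E_S\Phi(\min(W_i,\bar\omega_S))$ has mean at most $Cn$, and it is always at least $-C_0n$. Also $\E\,\mu\{j\in\cL:W_i(j)<1\}\le0.1$. Two applications of Markov's inequality give a value of $W_i$ with the required properties.
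\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thick}]
We construct $y$, and then bound its information about $S$ from both sides.

\textit{Construction.} Let $\omega'=\omega_S\min(1,W/\bar\omega_S)$, taken to be zero where $\bar\omega_S=0$. Then $\omega'\le W$ and $\overline{\omega'}=\min(W,\bar\omega_S)$. Given $S$, generate the following four objects independently.
\begin{enumerate}
\item A vector $\beta\in\R^N$, uniform on $P_{S,T_1}\times\dots\times P_{S,T_m}$.
\item A process $\Pi'=\Pi^+_{\omega'}$, coupled with $m$ blocks as in Lemma \ref{lem:block}(b). We fix the $t_\ell$ so that the bound of that lemma holds on average over $S$. Let $\xi$ list the $N$ atoms of the blocks. An atom of $\Pi'$ is \textit{matched} if it occurs in a rescaled block, and $J\subset[N]$ is the set of positions at which these atoms occur.
\item A process $\Pi''=\Pi^+_{W-\omega'}$.
\item A signal $\Pi^0$. By Marton's inequality, couple $S$ with an independent uniform sequence $\tilde S_1,\tilde S_2,\dots$ in $[2p]$ so that, on average, at most $\sqrt\varepsilon k$ of the first $a$ entries differ. Take a Poisson number of initial entries, with mean $k/4$. Keep those with $W(\tilde S_i)=1$, and give them independent amplitudes uniform on $[A,2A]$. Such an atom is \textit{matched} if $i\le a$ and $\tilde S_i=S_i$.
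\end{enumerate}
The expected number of unmatched atoms of $\Pi^0$ and $\Pi'$ is at most $C_0\sqrt\varepsilon k$.

Let $\lambda=1+\sum_\ell t_\ell^{-2}\le3$, and define
\[
y=\lambda\zeta+\frac1mM\beta+\sum_{\ell=1}^mt_\ell^{-2}\sum_{(j,r)\in\text{block }\ell}rx_j+\sum_{\text{matched }(j,r)\in\Pi^0}rx_j .
\]
Add the $2m$ instances of \eqref{eq:thick} with coefficients $1/m$ and $t_\ell^{-2}$. Since $F_S^\circ$ is convex, the first three terms of $y$ sum to $\lambda w-X_S\alpha$, with $w\in F_S^\circ$ and $\|\alpha\|_1\le3Bk$.

\textit{Lower bound.} Call a position $i\le a$ \textit{hidden} if it carries a matched signal atom and $\alpha_i\le A$. The number $h$ of hidden positions satisfies
\[
\E h\ge k/8-C_0\sqrt\varepsilon k-3Bk/A\ge k/10 .
\]
By Lemma \ref{lem:decode}, $y$ and the entries of $S$ at the other positions determine $S$ as a set. Describing the hidden positions, the other entries, and the order of the hidden entries gives
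\[
H(S\mid y)\le k\log2+(a-\E h)\log(2p)+\E h\log k .
\]
Since $H(S)\ge a\log(2p)-2\varepsilon k$ and $p\ge k^2$,
\begin{equation}\label{eq:lower}
I(S;y)\ge\tfrac1{20}k\log p-k .
\end{equation}

\textit{Upper bound.} Let $\Xi\in\R^N$ be the sum of $ru_j$ over the matched atoms of $\Pi^0$ and $\Pi'$, and let $v=\beta+m\Xi-[\Xi]$. Then
\[
y=\lambda\zeta+\frac1mM([\Xi]+v)+(\text{the block terms at positions outside }J).
\]
By the chain rule,
\begin{equation}\label{eq:three}
I(S;y)\le I(S;[\Xi])+I(S,\Xi;\,J,\xi_{J^c})+I(S,\Xi,J,\xi;\,v).
\end{equation}
The last term is the differential entropy of $v$ minus that of $\beta$ given $S$. It is at most $C_0n$, because $\|v\|_1\le C_0N$ and each $P_{S,T_i}$ has volume at least $B^{-k}$. For the middle term, the signal is independent of $(J,\xi)$ given $S$, so by \eqref{eq:blockKL} it is at most
\[
I(S,J,\xi_J;\,J,\xi_{J^c})\le2H(J)+\E\,D(\text{law of $\xi$ given $S$}\,\|\,\pi^{\otimes N})\le C_0n .
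\]

For the first term, let $Z=\Sigma\Pi^0+\Sigma\Pi'+\Sigma\Pi''$. Then $\Xi=Z-\Sigma\Pi''-E$, where $E$ is the sum over the unmatched atoms. Round their amplitudes to multiples of $k^{-3}$. This leaves at most $p^3$ values for each atom, and changes $mE$ by at most $C_0N$ in expected $\ell_1$ norm. Hence $\cH(E)\le C_0\sqrt\varepsilon k\log p+C_0n$, and
\begin{equation}\label{eq:first}
I(S;[\Xi])\le I(S;\Pi'')+\cH(Z)-H([Z]\mid S,\Pi'')+C_0\sqrt\varepsilon k\log p+C_0n .
\end{equation}
Given $S$, the intensity of $\Pi''$ is at most that of $\Pi_W^+$. Its relative entropy from $\Pi_W^+$ is thus at most the total intensity of $\Pi_W^+$, so $I(S;\Pi'')\le8km^{1/8}\le C_0n$.

Next, $\Pi'\cup\Pi''$ has the law of $\Pi_W^+$ whatever $S$ is. It is therefore independent of $\Pi^0$, and the union of all three is a Poisson process with intensity at most $C_0$ times that of $\Pi_W$. By Lemma \ref{lem:ent}(a),
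\[
\cH(Z)\le\Phi(W)+C_0n .
\]
Finally, condition on $\Pi^0$ as well, and apply Lemma \ref{lem:ent}(c), Lemma \ref{lem:ent}(b) and Lemma \ref{lem:common} in turn:
\begin{align*}
H([Z]\mid S,\Pi'')&\ge H([\Sigma\Pi']\mid S)-C_0n\ \ge\ \E\Phi(\omega')-C_0n\\
&\ge\E\Phi(\min(W,\bar\omega_S))-C_0n\ \ge\ \Phi(W)-Cn .
\end{align*}
Substituting in \eqref{eq:first} and \eqref{eq:three} gives $I(S;y)\le Cn+C_0\sqrt\varepsilon k\log p$. For small $\varepsilon$, comparison with \eqref{eq:lower} yields $k\log p\le Cn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Suppose that more than a fraction $\delta$ of the models are $V$-selectable. Then $k\le n\le ck^2$, so $k$ is large if $c$ is small. Lemma \ref{lem:thick} and Theorem \ref{thm:thick} give $\delta/4\le\exp(-c'k^2/n)\le\exp(-c'/c)$, where $c'=c'(V,\delta)>0$. This is false for small $c$.
\end{proof}

The irrepresentable condition is often imposed for all signs on a support at once. For that version we also obtain the rate of decay.

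\begin{corollary}[Birthday Bound]\label{cor:birthday}
For every $V$ there is $c>0$ such that, if $p\ge k^2$ and $n\le ck\log p$, the fraction of supports of size $k$ on which every sign pattern is $V$-selectable is at most $2\exp(-ck^2/n)$.
\end{corollary}
\begin{proof}
We may assume that $k\le n\le k^2$ and that $k$ is large. Take $b=\lfloor k/2\rfloor$. The last paragraph of the proof of Lemma \ref{lem:thick}, with $Q=[-1,1]^b$, shows that every pair $(S,T)$ listing such a support is thick. At least half of all pairs list $k$ distinct variables. Apply Theorem \ref{thm:thick}.
\end{proof}

\section{Model selection inconsistency}
The bound translates directly into statements about regression. Let $S$ be a uniformly random signed model of size $k$, and let $y=X_S\theta+z$. The coefficients $\theta>0$ may be any function of $S$, and the noise $z$ may have any law that is independent of $S$.

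\begin{corollary}\label{cor:incons}
Assume that $p\ge k^2$ and $n\le ck\min(k,\log p)$, with $c=c(V,\delta)$ as in Theorem \ref{thm:main}. For every design and every $\lambda>0$:
\begin{enumerate}
\item[(a)] The probability that the lasso selects $S$ and $\|\hat\theta-\theta\|_1\le Vk\lambda$ is at most $\delta$.
\item[(b)] If $\|\theta\|_1\le Vk\lambda$, the probability that the lasso selects $S$ is at most $\delta+1/k$.
\item[(c)] If $z$ is symmetric, the probability that $X_S^TX_S\succeq I/V$ and that $S$ is selected anywhere on the lasso path is at most $(1+\delta)/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), condition on $z$ and take $\zeta=z/\lambda$. For (b), selection implies $\alpha<\theta/\lambda$. By Lemma \ref{lem:pos} it also implies $\alpha>0$, outside an event of probability at most $1/k$, and then $\|\alpha\|_1\le Vk$.

For (c), we use the symmetry argument of \cite{zy,wain}. Suppose that $S$ is selected with noise $z$ at $\lambda_1$, and with noise $-z$ at $\lambda_2$. Adding the two residuals shows that $(\lambda_1w_1+\lambda_2w_2)/(\lambda_1+\lambda_2)\in F_S^\circ$ lies in the span of $X_S$. If $X_S^TX_S\succeq I/V$, then $S$ is $V$-selectable for $\zeta=0$. For every other model the event in (c) has probability at most $1/2$.
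\end{proof}

\textit{Remark.} Zhao and Yu \cite{zy} and Wainwright \cite{wain} consider the scaling $k=n^{c_1}$, $\log p=n^{c_2}$, in which the lasso is consistent for suitable designs if $c_1+c_2<1$. Theorem \ref{thm:main} gives the boundary over all designs. Selection with error of order $k\lambda$ is possible if $c_1+\min(c_1,c_2)<1$, and impossible if $c_1+\min(c_1,c_2)>1$.

\medskip
One might hope to escape these bounds by accepting an arbitrarily large error and an arbitrarily ill-conditioned design. When $p$ is very large, a separate argument shows that this does not help.

\begin{theorem}\label{thm:free}
There are absolute constants $c,C>0$ with the following property. Suppose that $\log p\ge Cn\log n$, and that for each size up to $k$ at least a fraction $1-10^{-4}$ of the signed models satisfy the strict irrepresentable condition. Then $n\ge ck^2$.
\end{theorem}
\begin{proof}
We may assume that $k$ is large. Suppose that $n<ck^2$. Call a support $U\subset[p]$ \textit{good} if at least $63/64$ of its sign patterns satisfy the condition. At each size, at most a fraction $0.0064$ of the supports are not good.

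Let $U$ be good, let $j\notin U$, and let $g$ be the vector of regression coefficients of $x_j$ on $X_U$. The condition for signs $s$ requires $g^Ts<1$. By the Paley--Zygmund inequality, a sum with independent random signs is at least half its standard deviation with probability at least $3/32$. Since $\frac14\cdot\frac3{32}>\frac1{64}$,
\begin{equation}\label{eq:pz}
|g_i|+|g_{i'}|+\tfrac12\|g_{U\setminus\{i,i'\}}\|_2<1\qquad\text{for all }i\ne i'\in U .
\end{equation}

Let $U_0$ be a random support of size $\lfloor k/2\rfloor$, and put $p'=p-|U_0|$. If $U_0\cup\{i\}$ is good, let $a_i=\tilde x_i/\|\tilde x_i\|^2$, where $\tilde x_i$ is the part of $x_i$ orthogonal to $X_{U_0}$. Then $a_i^Tx_j$ is the coefficient of $x_i$ in the regression of $x_j$ on $U_0\cup\{i\}$. By \eqref{eq:pz}, $|a_i^Tx_j|<1=a_i^Tx_i$ for $j\ne i$. Also $\|g\|_2<2$, so by exchangeability $(a_i^Tx_j)^2$ has mean at most $8/k$ over random distinct $i,j\notin U_0$, counting zero if $U_0\cup\{i\}$ is not good.

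Let $G$ be the set of $i$ such that $U_0\cup\{i\}$ is good and the average of $(a_i^Tx_j)^2$ over $j\notin U_0\cup\{i\}$ is at most $800/k$. Let $T$ be a random set of $t=\lfloor10^{-6}k\rfloor$ further indices. By Markov's inequality we can fix $U_0$ so that $|G|\ge0.9p'$ and $U_0\cup T$ is good with probability at least $0.98$.

For $i\ne i'$ in $G$, let $v_{ii'}=a_i-\sigma a_{i'}/2$, where $\sigma=\pm1$ is the sign of $a_i^Ta_{i'}$. Then $v_{ii'}^Tx_i\ge1/2\ge|v_{ii'}^Tx_{i'}|$. Call $(i,i')$ \textit{bad} if $|v_{ii'}^Tx_j|>v_{ii'}^Tx_i$ for some $j$. Call it \textit{quiet} in $T$ if $i,i'\in T$ and
\[
\sum_{j\in T\setminus\{i,i'\}}(v_{ii'}^Tx_j)^2\le1/16 .
\]
Given $i,i'\in T$, the pair is quiet with probability at least $1/2$. If $U=U_0\cup T$ is good, then no quiet pair is bad. Indeed, $v_{ii'}$ lies in the span of $X_U$, so $v_{ii'}^Tx_j=g^TX_U^Tv_{ii'}$ for $j\notin U$, and \eqref{eq:pz} applies.

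Join two elements of $G$ if they are bad in some order, and take a maximal subgraph with degrees at most $\lceil p'/t\rceil$. The number $Y$ of its edges inside $T$ satisfies $\E Y^2\le3\E Y+(\E Y)^2$. If $\E Y\ge1$, the second moment method gives a quiet bad pair with probability at least $1/16$, which is impossible. So the subgraph has at most $2p'^2/t^2$ edges. Delete its at most $4p'/t$ vertices of full degree. By maximality, this leaves a set $G'$ with $|G'|\ge p'/2$ in which at most a fraction $16/t^2$ of the ordered pairs are bad.

Draw $i_0,\dots,i_{10n}$ independently from $G'$, and among the vectors $a_{i_l}$ choose a basis of their span of maximal volume, breaking ties at random. For small $c$, with probability at least $1/2$ the basis omits position $0$, and no $i_l$ with $l\ge1$ equals $i_0$ or makes $(i_0,i_l)$ bad. Hence there is one basis $(a_{i'})_{i'\in I}$, of size $r\le n$, that serves at least $p'/4$ indices $i$ in the following sense: $a_i$ has coordinates in $[-1,1]^r$, and no pair $(i,i')$ with $i'\in I$ is bad.

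For each such $i$, consider the simplex with vertices $a_i$ and $v_{ii'}$, $i'\in I$. In these coordinates it has volume $2^{-r}/r!$ and lies in $[-3/2,3/2]^r$. At any interior point $v$, the index $i$ is the unique maximizer of $v^Tx_j$, so the interiors are disjoint. Thus $p'/4\le6^nn!$, which contradicts the assumption on $p$.
\end{proof}

\section{Designs that attain the bound}
Each of the two terms in Theorem \ref{thm:main} is attained by a simple design.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
It is enough to verify \eqref{eq:sel} for $\zeta=0$ with $\|\alpha\|_1<2k$, since these conditions are open. In both constructions we choose the design at random, show that each model succeeds with probability at least $1-\delta$, and then fix a design by averaging.

Suppose first that $n\ge Ck\log p$. As in the Gaussian case \cite{wain}, take independent uniform unit columns. The eigenvalues of $X_S^TX_S$ exceed $1/2$ with probability at least $1-\delta/2$ once $n/k$ is large \cite{ver}. Then $\|\alpha\|_1<2k$, and $w=X_S\alpha$ has $\|w\|^2<2k$. The other columns are independent of $w$, so one of them has $|x_j^Tw|\ge1$ with probability at most $2pe^{-n/(4k)}\le\delta/2$.

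Suppose next that $n\ge Ck^2$. Take $d=\lfloor n/2\rfloor$ mutually orthogonal planes, and assign each variable to a random plane. Within each plane, let the columns be pairwise nonparallel unit vectors. If the variables of $S$ lie in different planes, then $X_S^TX_S=I$, $\alpha=1$ and $w=\sum_{i\in S}x_i$. Every other column has inner product with $w$ equal to zero or to the cosine of a nonzero angle, so $w\in F_S^\circ$. This happens with probability
\begin{equation}\label{eq:bday}
\prod_{i<k}\Bigl(1-\frac id\Bigr)\ge1-\frac{k^2}{2d},
\end{equation}
whatever the value of $p$.
\end{proof}

For $k\le n/6$ the product in \eqref{eq:bday} is at least $\exp(-3k^2/n)$, and the construction works for all signs at once. So the exponent in Corollary \ref{cor:birthday} has the right order.

\textit{Remark.} The margins in the second design tend to zero as $p$ grows, so it needs a correspondingly strong signal. By the packing argument in the introduction, every design with $n=o(k\log p)$ has vanishing margins on most models.

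\section{Discussion}
We have shown that selectable models force the faces of the null model polytope to be thick, and that thick faces cannot be numerous. This gives the order $k\min(k,\log p)$ for the sample size of lasso model selection under the best design. It also carries out the idea of \cite{sh} that the inconsistency results of \cite{wain} have a geometric explanation. When $k^2\le p\le e^k$, the order $k\log p$ follows from the disjointness of the lasso regions, with no appeal to the distribution of the design or of the noise.

Sharp thresholds for Gaussian designs are due to Wainwright \cite{wain} and Dossal et al.\ \cite{dossal}. Cand\`es and Plan \cite{cp} proved that incoherent designs select most signed models of size up to order $n/\log p$. Information-theoretic lower bounds such as \cite{waininfo} apply to every decoder, but they weaken as the signal becomes stronger. Tardivel and Bogdan \cite{tb} introduced the fraction of irrepresentable sign vectors as a function of $k$, and Stallrich et al.\ \cite{stall} proposed choosing the design to maximize the probability of sign recovery. Accessibility was developed further in \cite{st}. We know of no earlier result that finds the dependence on $p$ for typical models and arbitrary designs.

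Several ingredients of the proofs have precedents. Linial and Novik \cite{ln} used volume packing to show that $n$ must be of order at least $k\log(p/n)$ if \textit{every} signed model of size $k$ is a face, and the last step of Theorem \ref{thm:free} is of that kind. Do Ba et al.\ \cite{dipw} superposed sparse signals at geometrically decreasing scales to prove lower bounds for stable recovery. Stability is a hypothesis there, whereas here a weak substitute for it is derived from the signs. The pinning in Lemma \ref{lem:block} is correlation rounding \cite{rt}, and the union bound in Lemma \ref{lem:span} is sample compression \cite{fw}. Orthogonal circles are Lenz's configuration \cite{erdos}, and a birthday count for clusters of vertices of symmetric polytopes appears in \cite{bln}.

Two questions remain. Our constants are far from sharp, and we do not know whether the Gaussian constant $2$ is optimal when $\log k\ll\log p\ll k$. We also do not know whether Theorem \ref{thm:main}(a) holds with $V=\infty$. Theorem \ref{thm:free} removes $V$ only for very large $p$, and only for designs that work at all sizes up to $k$.

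\end{document}
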